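\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{fullpage, parskip}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\data}{\mathrm{data}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Piecewise smoothing across curved edges:\\
exact posterior exponents for ridgeBART with sigmoid leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ridgeBART model replaces the constant leaves of Bayesian Additive Regression Trees (BART) with small neural networks.
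We determine how fast its posterior contracts when the regression function jumps across a curved hypersurface.
We consider Gaussian regression on $[0,1]^p$, $p\ge2$, with a design density bounded above and below, a smooth sigmoid activation such as $\tanh$, and fixed numbers $M$ of trees and $D$ of ridge functions per leaf, with $MD\ge p+1$.
At every piecewise $C^2$ function with a nonvanishing jump across a closed $C^2$ hypersurface inside the cube, posterior draws have $L^2$ error $n^{-1/(p+2)+o(1)}$ under the published ridgeBART prior and $n^{-1/(2p)+o(1)}$ under BART, with hyperparameters held fixed.
Neither exponent is minimax.
For ridgeBART the whole loss is caused by the Gaussian prior on the offsets.
Offsets with tails $\exp(-|b|^\theta)$ give the exponent $1/(p+1+\min\{2\theta,1\})$.
Polynomial tails, obtained by appending a constant to the smoothing variables, give the minimax exponent $1/(p+1)$.
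More generally, we find the exact worst-case exponent for functions with $C^\alpha$ pieces and $C^\gamma$ boundaries, $1<\gamma\le2$, once $MD$ exceeds a constant depending on $p$, $\alpha$ and the number of pieces.
With polynomial tails the posterior is adaptively minimax on these classes, up to a logarithmic factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Motivation: The three-point line}

\citet{Yee2024} introduced ridgeBART to estimate a basketball player's chance of making a shot as a smooth function of location.
A coach may care more about the expected number of points.
That surface is smooth on either side of the three-point line, and it jumps by half its value across the line.
It is piecewise smooth, but its pieces are not rectangles.
The same is true of images, and of outcomes affected by a policy that changes at a border.

Piecewise smooth surfaces are the natural target for a model that combines trees with smoothers.
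It is not obvious, however, that the combination helps at a curved edge.
The trees in ridgeBART split parallel to the axes, so they can only follow the edge with a staircase.
The ridge functions in the leaves were put there to remove jumps.
On the other hand, a steep sigmoid is almost a step across an oblique hyperplane, so each leaf could hold one flat piece of the edge.
Whether the posterior benefits from this depends on what the prior charges for it.
It also depends on whether overlapping trees can cooperate to do something cheaper.

\subsection{Our Contribution}

We settle these questions for smooth sigmoid activations and ensembles of fixed size, by proving upper and lower bounds on the posterior error with matching exponents.
We use the original tree prior of \citet{Chipman2010}, untruncated Gaussian outer weights and an unknown noise variance.

Suppose that $p\ge2$, that $MD\ge p+1$, and that the truth is piecewise $C^2$ with a nonvanishing jump across a closed $C^2$ hypersurface in $(0,1)^p$.
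Under Gaussian noise and a design density bounded above and below, Theorem~\ref{thm:fixed} shows that a posterior draw has $L^2$ error $n^{-\kappa+o(1)}$, with $\kappa$ as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Prior & Exact exponent $\kappa$\\
\hline
BART & $1/(2p)$\\
ridgeBART as published (Gaussian offsets) & $1/(p+2)$\\
ridgeBART, offset density $\propto\exp(-|b|^\theta)$ & $1/(p+1+\min\{2\theta,1\})$\\
ridgeBART with a constant smoothing variable & $1/(p+1)$, minimax for $C^2$ edges\\
\hline
\end{tabular}
\end{center}

The published prior therefore beats BART by a power of $n$ when $p\ge3$, and has the same exponent as BART in the plane.
Adding a column of ones to the smoothing variables gives the minimax exponent in every dimension, although it does not enlarge the set of functions that the model can represent.
No oblique decision rules are needed.
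The exponents hold at each individual function, so they do not improve when the edge is a sphere.

Theorems~\ref{thm:upper} and~\ref{thm:worst} give the exact worst-case exponent over classes with any interior smoothness $\alpha>0$ and boundary smoothness $\gamma\in(1,2]$, provided that $MD$ is at least an explicit constant.
With polynomial-tailed offsets the rate is minimax up to a factor $(\log n)^{3/2}$, and the prior does not depend on $n$ or on the smoothness.

Section~\ref{sec:review} reviews the model and earlier work.
Section~\ref{sec:offsets} describes our priors and explains where the exponents come from.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} lists what they leave open.
Proofs are in Appendix~\ref{sec:proofs}.

\section{A review of ridgeBART and of estimation near edges}
\label{sec:review}

\subsection{The ridgeBART model}

Each of $M$ binary trees partitions $[0,1]^p$ into axis-parallel boxes, and each leaf outputs a linear combination of $D$ ridge functions of the smoothing variables $z$.
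As in the theory of \citet{Yee2024}, we take $z=x$ unless we say otherwise.
We call a ridge function together with its leaf a \emph{unit}.
An ensemble $\calE$ then represents the function
\begin{equation}
\label{eq:model}
f(x)=\sum_{\text{units}}\beta\,\ind_B(x)\,\varphi(\omega^\top x+b),
\end{equation}
where each unit has its own box $B$, outer weight $\beta$, slope $\omega$ and offset $b$.
Every point lies in the boxes of exactly $MD$ units.
The recommended sizes are $M=50$ and $D=1$.

In the published prior, $\beta\sim N(0,\tau^2)$ and $\omega\mid\rho\sim N(0,\rho^{-1}I)$, where the precision $\rho$ is specific to the leaf and has a gamma distribution.
The slopes are therefore multivariate $t$.
For sigmoid activations the offsets are $N(0,1)$.
BART is the model with $\varphi\equiv1$, $D=1$ and no slopes or offsets.

\subsection{Earlier theory}

\textbf{Bayesian tree ensembles.}
\citet{RockovaPas2020} and \citet{RockovaSaha2019} proved near-minimax contraction for H\"older exponents up to one, and \citet{LineroYang2018} reached higher smoothness with soft splits.
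\citet{Jeong2023} allowed the smoothness to vary across coordinates and across axis-parallel boxes.
The theorem of \citet{Yee2024} concerns continuous functions of that type and of higher order.
It modifies the tree prior and lets the number of ridge functions grow at a rate tied to the smoothness.
We do not use that theorem, and our classes, which are isotropic, do not contain theirs.
\citet{HeoJeong2026} give each tree its own rotation.
They use tensor Haar coefficients to bound from below the error of axis-parallel forests with constant leaves, and our short argument for BART is of the same kind.

\textbf{Curved edges.}
The minimax theory goes back to \citet{Korostelev1993}.
Placing one straight edge in each cell of a dyadic partition is the wedgelet idea of \citet{Donoho1999}, developed further by \citet{Willett2003} and \citet{Chandrasekaran2009}.
One of our two constructions is a sigmoid version of it.
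Curvelets \citep{Candes2004} approximate planar $C^2$ edges at nearly the optimal rate, and \citet{Schafer2016} proved limits on what such frames can gain from smoother edges.
Deep networks are nearly optimal for every boundary smoothness, both in approximation \citep{Petersen2018} and in regression \citep{Imaizumi2022}.

The minimax rate is thus known to be attainable by other methods.
What is new here is its attainment by a fixed BART-type prior, the exact dependence of the exponent on the offsets, and lower bounds that allow for cancellation among overlapping trees with nonlinear leaves.

\section{The role of the offsets}
\label{sec:offsets}

\subsection{The priors}

We make the following assumptions.
All hyperparameters are constants that do not depend on $n$ or on the data.
\begin{itemize}
\item[(P1)] The $M$ trees are independent. A node at depth $d$ splits with probability $0.95(1+d)^{-2}$, along a uniformly chosen coordinate, at a uniformly chosen point of the corresponding side of its box. The outer weights are independent $N(0,\tau^2)$, and $\sigma^2$ has an independent inverse gamma prior.
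\item[(P2)] The slopes and offsets $(\omega_k,b_k)_{k\le D}$ are independent across leaves and of everything else, with a common density $\pi$. For some $\theta\ge0$ and $c,C>0$,
\[
\pi\ge c\Big(1+\sum_{k}(|\omega_k|+|b_k|)\Big)^{-C}\exp\Big(-C\sum_k|b_k|^\theta\Big)
\quad\text{and}\quad
\E_\pi\exp\Big(c\sum_k|b_k|^\theta\Big)<\infty .
\]
Here $|b|^0=1$.
\item[(P3)] The activation $\varphi:\R\to[-1,1]$ is nondecreasing, nonconstant and infinitely differentiable, with $|\varphi^{(r)}(t)|\le C_r(1+|t|)^{-r-1}$ for each $r\ge1$.
\end{itemize}
Assumption (P3) holds for $\tanh$ and for the logistic function.
The published prior satisfies (P2) with $\theta=2$.
Offsets with density proportional to $\exp(-|b|^\theta)$ give any $\theta>0$, and Student $t$ offsets give $\theta=0$.

\textbf{A constant smoothing variable.}
The case $\theta=0$ also arises from the published prior with $z=(x,1)$.
The offset in \eqref{eq:model} is then the sum of a standard normal variable and the last coordinate of a multivariate $t$ vector.
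Convolution with a normal density preserves the polynomial lower bound on the $t$ density, so (P2) holds with $\theta=0$.

\subsection{Two ways to draw an edge}

Here is an informal account of the exponents.
In a cube of side $\delta$, a $C^\gamma$ edge lies within about $w=\delta^\gamma$ of a hyperplane $\{v^\top x+a=0\}$ with $|v|=1$.
About $\delta^{-(p-1)}$ such cubes cover the edge.

\textbf{Buying the offset.}
The unit $\varphi((v^\top x+a)/w)$ draws the edge in one cube.
Its large slope is almost free under a $t$ prior.
Its offset $a/w$ costs about $w^{-\theta}$ in log prior probability, so the total cost is $\delta^{-(p-1)-\gamma\theta}$.

\textbf{Building the offset from splits.}
Alternatively, the tree can slice the cube into $\delta/w$ slabs of thickness $w$ in one coordinate.
On a slab that coordinate is nearly constant, so its slope can do the work of an offset.
The cost is now the number of slabs, $\delta^{-(p-1)-(\gamma-1)}$.

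The cheaper option gives squared error $\delta^\gamma$ at cost $\delta^{-s}$, and balancing $n\delta^\gamma$ against $\delta^{-s}$ gives an error $n^{-\kappa}$, where
\begin{equation}
\label{eq:exponents}
s=p-1+\min\{\gamma\theta,\ \gamma-1\},\qquad \kappa=\frac{\gamma}{2(\gamma+s)}.
\end{equation}
The main task is to show that no arrangement of $M$ trees improves on these two options by a power of $n$.

\section{Theoretical Results}
\label{sec:theory}

\textbf{Setting and notation.}
Throughout, we assume:
\begin{itemize}
\item[(A1)] The dimension $p\ge2$ is fixed. We observe $y_i=f_0(x_i)+\sigma_0\xi_i$ for $i\le n$, with $\sigma_0>0$ fixed. The $x_i$ are independent draws from a law $P$ on $[0,1]^p$ whose density is bounded away from zero and infinity. The $\xi_i$ are independent standard normal variables, independent of the design.
\end{itemize}
We write $\|\cdot\|$ for the Lebesgue $L^2$ norm on $[0,1]^p$, which is equivalent to the $L^2(P)$ norm, and $\|\cdot\|_n$ for the empirical norm.
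Expectation under $f_0$ is $\E_0$.
The $C^\alpha$ norm bounds the derivatives of order at most $k=\lceil\alpha\rceil-1$ and the $(\alpha-k)$-H\"older constants of those of order $k$.
A set $\Omega$ \emph{cuts} a closed cube if the cube meets both $\Omega$ and its complement.

\begin{definition}[Regular set]
\label{def:regular}
Let $1<\gamma\le2$.
A Borel set $\Omega\subset[0,1]^p$ is \emph{$(\gamma,\lambda)$-regular} if, for each $\delta\in\{1,1/2,1/4,\dots\}$, it cuts at most $\lambda\delta^{-(p-1)}$ dyadic subcubes $Q$ of side $\delta$, and there are half-spaces $H_Q$ for these cubes such that
\[
\sum_Q\vol\big(Q\cap(\Omega\,\triangle\,H_Q)\big)\le\lambda\delta^\gamma .
\]
\end{definition}

By Taylor's theorem, $\{u<0\}\cap[0,1]^p$ is regular if $u$ is $C^\gamma$ near the cube and $\nabla u\ne0$ on $\{u=0\}$.
Corners are also allowed.
For instance, polytopes are regular because the cubes that meet a face of codimension two have total volume $O(\delta^2)$.

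\begin{definition}[Piecewise H\"older class]
For $\alpha>0$ and $J\ge1$, the class $\calP=\calP(\alpha,\gamma,J,\lambda)$ consists of the functions $f_0=g_0+\sum_{j=1}^Jg_j\ind_{\Omega_j}$ in which each $g_j$ has $C^\alpha([0,1]^p)$ norm at most $\lambda$ and each $\Omega_j$ is $(\gamma,\lambda)$-regular.
\end{definition}

For large enough $\lambda$, this class contains the unit $C^\alpha$ ball and the indicators of epigraphs of functions in the unit $C^\gamma$ ball.
Its minimax rate in $\|\cdot\|$ is therefore at least a constant multiple of
\begin{equation}
\label{eq:minimax}
\max\big\{n^{-\alpha/(2\alpha+p)},\ n^{-\gamma/(2(\gamma+p-1))}\big\};
\end{equation}
see \citet{Stone1982}, \citet{Korostelev1993} and \citet{Imaizumi2022}.

We need enough units at each point to fit a Taylor polynomial, or a constant and $J$ steps:
\begin{itemize}
\item[(A2)] $M$ and $D$ are fixed, and $MD\ge\max\big\{J+1,\binom{p+\lceil\alpha\rceil-1}{p}\big\}$.
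\end{itemize}
For $J\le49$, the recommended sizes satisfy (A2) when $\alpha\le2$ and $p\le49$, and when $\alpha\le9$ and $p=2$.

The prior enters the analysis through the quantity
\[
\cost(\calE)=\sum_{\text{units}}\big(1+\beta^2+|b|^\theta\big).
\]
Our first step makes the two constructions of Section~\ref{sec:offsets} precise.

\begin{lemma}
\label{lem:approx}
Assume (A2) and (P3), and define $s$ by \eqref{eq:exponents}.
There is a constant $C$ such that, for each $f_0\in\calP$ and $K\ge2$, some ensemble satisfies
\[
\cost(\calE)\le CK\qquad\text{and}\qquad\|f-f_0\|^2\le C\big(K^{-2\alpha/p}+K^{-\gamma/s}\big).
\]
Its trees use only midpoint splits, its boxes have sides at least $K^{-2}/8$, and its units satisfy $|\beta|\le C$ and $|\omega|+|b|\le CK^2$.
\end{lemma}

\begin{theorem}[Contraction]
\label{thm:upper}
Assume (A1), (A2) and (P1)--(P3).
Define $\kappa$ by \eqref{eq:exponents} and let $\epsilon_n=\max\{n^{-\alpha/(2\alpha+p)},n^{-\kappa}\}$.
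There is a constant $C$ such that
\[
\sup_{f_0\in\calP}\E_0\,\Pi\Big\{\|f-f_0\|>C\epsilon_n(\log n)^{3/2}\ \text{ or }\ \cost(\calE)>Cn\epsilon_n^2\log n\ \Big|\ \data\Big\}\longrightarrow0 .
\]
When $\theta=0$, $\epsilon_n$ equals the minimax rate \eqref{eq:minimax}.
\end{theorem}

The proofs are in Appendices~\ref{sec:proof_approx} and~\ref{sec:proof_upper}.
Theorem~\ref{thm:upper} follows the prior mass and entropy approach of \citet{Ghosal2000}, with an extra step that yields the population norm although $f$ is not uniformly bounded.
Our main result is that the exponent is exact at each individual function with a closed $C^2$ edge.

\begin{theorem}[Exact exponent at a curved edge]
\label{thm:fixed}
Assume (A1) and (P1)--(P3), with $M$ and $D$ fixed and $MD\ge p+1$.
Let $f_0=g_0+g_1\ind\{u<0\}$ with $g_0,g_1,u\in C^2(\R^p)$.
Suppose that $\{u\le0\}$ is a nonempty compact subset of $(0,1)^p$, and that neither $\nabla u$ nor $g_1$ vanishes anywhere on $\{u=0\}$.
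Put
\[
\kappa=\frac1{p+1+\min\{2\theta,1\}} .
\]
There is a constant $C$ such that, for every $\eta>0$,
\[
\E_0\,\Pi\Big\{n^{-\kappa-\eta}\le\|f-f_0\|\le Cn^{-\kappa}(\log n)^{3/2}\ \Big|\ \data\Big\}\longrightarrow1 .
\]
For BART with prior (P1) and any fixed number of trees, the same conclusion holds with $\kappa=1/(2p)$.
\end{theorem}

For rougher boundaries the exponent is exact in the worst case.

\begin{theorem}[Exact exponent over the class]
\label{thm:worst}
Under the assumptions of Theorem~\ref{thm:upper}, suppose that $\kappa\le\alpha/(2\alpha+p)$ and that $\lambda$ exceeds a constant depending only on $p$ and $\gamma$.
There are indicator functions $f_{0,n}\in\calP$ such that, for every $\eta>0$,
\[
\E_{f_{0,n}}\Pi\big\{\|f-f_{0,n}\|<n^{-\kappa-\eta}\ \big|\ \data\big\}\longrightarrow0 .
\]
\end{theorem}

If instead $\kappa>\alpha/(2\alpha+p)$, then $\epsilon_n$ already equals \eqref{eq:minimax}.
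So for large $\lambda$ the exponent in Theorem~\ref{thm:upper} can never be improved.
It is the minimax exponent if and only if $\theta=0$ or $\kappa\ge\alpha/(2\alpha+p)$.

Both lower bounds rest on Lemma~\ref{lem:obstruction} in Appendix~\ref{sec:proof_obstruction}.
We apply a high-order mixed difference on a tiny grid that straddles the edge.
This difference detects the jump.
It nearly annihilates a unit unless, in \emph{every} coordinate direction, it sees either a face of the unit's box or the steep part of its sigmoid.
Curvature limits how much of the edge a unit can reach in this way.
A unit with a small offset reaches even less, because its steep part lies along a hyperplane that passes near the origin and so crosses a suitable part of the edge at an angle.
We then combine this with the posterior bound on the cost, in the spirit of the lower bounds of \citet{Castillo2008}.

\section{Discussion}
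\label{sec:discussion}

Sigmoid leaves let a fixed number of axis-parallel trees recover $C^\gamma$ edges, $1<\gamma\le2$, at nearly the minimax rate, provided that the offsets have polynomial tails.
Modest changes to the published prior do not help.
The exponent is the same for all $\theta\ge1-1/\gamma$, so Laplace offsets do no better than Gaussian ones.
Appending a constant to the smoothing variables does help, and it keeps the conjugate, linear-time tree updates of \citet{Yee2024}.

Several questions remain.
First, we have not treated the ReLU and cosine activations, which violate (P3).
Second, our ridgeBART lower bounds use the fact that $MD$ is fixed, and all our posterior lower bounds leave a factor $n^{o(1)}$ undetermined.
They concern posterior draws and do not rule out a faster posterior mean.
Finally, our results describe the exact posterior.
A sampler that proposes slopes and offsets from the prior may need many iterations to find a steep sigmoid in the right place, and we have not bounded that time.

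\newpage
\appendix
\renewcommand{\theequation}{\thesection\arabic{equation}}
\renewcommand{\thelemma}{\thesection\arabic{lemma}}
\setcounter{equation}{0}
\setcounter{lemma}{0}

\section{Proofs}
\label{sec:proofs}

The positive constants $c$ and $C$ may change from line to line.
They may depend on $p$, $P$, $\sigma_0$, the prior and the parameters of $\calP$, but not on $n$, $K$, $\delta$ or the choice of $f_0\in\calP$.

\subsection{Proof of Lemma~\ref{lem:approx}}
\label{sec:proof_approx}

All $M$ trees will have the same splits, so that $MD$ units are available on each leaf.
We set the parameters of unused units to zero.

\textbf{(1) The tree.}
Let $\delta_0$, $\delta$ and $w$ be the largest powers of two not exceeding $K^{-1/p}$, $K^{-1/s}$ and $\delta^\gamma$, respectively.
Since $1\le p-1\le s\le p$ and $1<\gamma\le2$, we have $K^{-2}/8\le w\le\delta\le\delta_0$.
Split $[0,1]^p$ into dyadic cubes of side $\delta_0$.
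Then keep subdividing every cube that is cut by some $\Omega_j$, stopping at side $\delta$.
Each subdivision takes $2^p-1$ midpoint splits.
Summing a geometric series shows that there are at most $C(\delta_0^{-p}+\delta^{-(p-1)})\le CK$ cubes.

\textbf{(2) Cubes that are not cut.}
Let $k=\lceil\alpha\rceil-1$.
We use the classical fact that the degree-$k$ Taylor polynomials at $0$ of the functions $\varphi(\omega^\top x+b)$ span all polynomials of degree at most $k$ \citep[cf.][]{Mhaskar1996}.
Indeed, suppose that a functional $\sum_{|\nu|\le k}c_\nu\partial^\nu|_{x=0}$ annihilates all these functions.
Then $\sum_\nu c_\nu\omega^\nu\varphi^{(|\nu|)}(b)=0$ for all $\omega$ and $b$.
No derivative of the bounded, nonconstant function $\varphi$ vanishes identically, so every $c_\nu$ is zero.

Fix $\binom{p+k}{p}$ pairs $(\omega_i,b_i)$ whose Taylor polynomials form a basis.
On an uncut cube with centre $x_Q$, the function $f_0$ is a sum of some of the $g_j$.
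We match its Taylor polynomial at $x_Q$ with a combination of the functions $\varphi(\omega_i^\top(x-x_Q)+b_i)$.
All parameters are bounded by $C$, and the error on the cube is at most $C\delta_0^\alpha$.

\textbf{(3) Cubes that are cut.}
On a cut cube $Q$, replace each $g_j$ by $g_j(x_Q)$.
Replace each $\Omega_j$ that cuts $Q$ by its half-space from Definition~\ref{def:regular}.
The cut cubes have total volume at most $C\delta$, so the total squared error of these replacements is at most
\[
C\big(\delta^{1+2\min\{\alpha,1\}}+\delta^\gamma\big)\le C\big(\delta_0^{2\alpha}+\delta^\gamma\big).
\]
What remains on $Q$ is a constant plus at most $J$ steps $\ind\{t>0\}$, all with bounded coefficients.
Here $t(x)=v^\top x+a$ with $|v|=1$.
We may assume that $t$ vanishes somewhere on $Q$, since otherwise we can move the hyperplane until it touches $Q$.

Let $S=(\varphi-\varphi(-\infty))/(\varphi(\infty)-\varphi(-\infty))$.
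By (P3), $|S(z)-\ind\{z>0\}|\le C/(1+|z|)$.
Hence any function $\tilde t$ with $|\tilde t-t|\le2\sqrt p\,w$ on $Q$ satisfies
\begin{equation}
\label{eq:step}
\int_Q\big(S(\tilde t/w)-\ind\{t>0\}\big)^2\le C\int_Q(1+|t|/w)^{-2}\le Cw\delta^{p-1}.
\end{equation}
The sum of these errors over the cut cubes is at most $C\delta^\gamma$.
If $\tilde t$ is affine on each leaf, then each step takes one unit.
One more unit, with $\omega=0$ and a fixed $b$ such that $\varphi(b)\ne0$, supplies all the constants.

\textbf{(4) Choosing $\tilde t$.}
If $\gamma\theta\le\gamma-1$, take $\tilde t=t$.
The offsets are at most $C/w$, so the cut cubes cost at most $C\delta^{-(p-1)}w^{-\theta}\le C\delta^{-s}\le CK$.

If $\gamma\theta>\gamma-1$, we use slabs.
If the cube at the origin is cut, we output zero there, which adds at most $C\delta^p\le C\delta^\gamma$ to the squared error.
For any other cut cube $Q$, let $i$ be a coordinate in which the lower corner of $Q$ is largest, and let $m\ge\delta$ be that largest value.
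Then $|a|\le\max_{x\in Q}|x|\le2\sqrt p\,m$.
Split $Q$ in coordinate $i$ into $\delta/w$ slabs.
On the slab where $m'\le x_i\le m'+w$, put
\[
\tilde t(x)=v^\top x+a\,x_i/m' .
\]
Since $m'\ge m$, we have $|\tilde t-t|\le2\sqrt p\,w$, and \eqref{eq:step} applies.
The function $\tilde t/w$ has slope at most $C/w$ and offset zero.
The cut cubes now cost at most $C\delta^{-(p-1)}\delta/w\le C\delta^{-s}\le CK$.

In both cases $\|f-f_0\|^2\le C(\delta_0^{2\alpha}+\delta^\gamma)$, which proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:proof_upper}

Let $K_n=\lceil n\epsilon_n^2\rceil$, so that $K_n^{-2\alpha/p}+K_n^{-\gamma/s}\le2\epsilon_n^2$.
Let $\Lambda_n(f,\sigma)$ be the likelihood ratio of $(f,\sigma)$ to $(f_0,\sigma_0)$.
All limits in this subsection are uniform over $f_0\in\calP$.

\begin{lemma}[Marginal likelihood and posterior cost]
\label{lem:cost}
There are constants $C_1$ and $C_2$ such that $\int\Lambda_n\,d\Pi\ge\exp(-C_1K_n\log n)$ with probability tending to one, and such that $R_n=C_2K_n\log n$ satisfies
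\[
\E_0\,\Pi\{\cost(\calE)>R_n\mid\data\}\to0 .
\]
\end{lemma}

\begin{proof}
Let $\hat f$ be given by Lemma~\ref{lem:approx} with $K=K_n\le n$.
Consider the ensembles that have the same tree shapes and splitting coordinates as $\hat f$, and whose cutpoints and unit parameters are within $n^{-4}$ of those of $\hat f$.
They satisfy $\|f\|_\infty\le C$.
Outside a set of volume $CK_nn^{-4}$, every point falls in the same leaves as it does for $\hat f$, and there $|f-\hat f|\le Cn^{-4}$.
Hence $\|f-f_0\|^2\le C\epsilon_n^2$.

We bound the prior probability of this set.
The boxes of $\hat f$ have sides at least $n^{-2}/8$.
So its trees have depth $O(\log n)$, and for large $n$ each window of permitted cutpoints lies inside the side being split.
Each split, with its coordinate and cutpoint, therefore has conditional probability at least $n^{-C}$.
Each leaf is terminal with probability at least $0.05$.
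By (P1) and (P2), the unit parameters fall in their windows with probability at least $\exp(-CK_n\log n-C\cost(\hat\calE))$, where $\hat\calE$ is the ensemble of $\hat f$.
Also $\Pi(|\sigma^2-\sigma_0^2|\le1/n)\ge c/n$.
The intersection of these events has prior probability at least $\exp(-CK_n\log n)$.

On this intersection, the log likelihood ratio of $(f_0,\sigma_0)$ to $(f,\sigma)$ for one observation has mean and second moment at most $C\epsilon_n^2$.
Jensen's and Chebyshev's inequalities show that the average of $\Lambda_n$ over the intersection is at least $\exp(-Cn\epsilon_n^2)$, except with probability $O(1/(n\epsilon_n^2))$ \citep[Lemma 8.1]{Ghosal2000}.
This proves the first claim.

Every node below the root splits with probability less than $1/4$.
A subtree hanging from the root has $k$ or more splits only if at least $k$ of its first $2k$ explored nodes split.
By Hoeffding's inequality, this has probability at most $e^{-k/4}$.
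The number of leaves therefore has a finite exponential moment.
By (P1) and (P2), the cost of one leaf has a moment generating function that is finite near zero and tends to one there.
It follows that $\int\exp(c\cost(\calE))\,d\Pi<\infty$ for some $c>0$.
By Fubini's theorem and Markov's inequality,
\[
\E_0\int_{\{\cost>R_n\}}\Lambda_n\,d\Pi=\Pi(\cost>R_n)\le Ce^{-cR_n}.
\]
Taking $C_2>C_1/c$ proves the second claim.
\end{proof}

\textbf{Entropy.}
For $1\le k\le n$, let $\calF_k$ be the set of sums of at most $k$ units with $|\beta|\le n$ and arbitrary boxes, slopes and offsets.
Boxes form a VC class.
The functions $\varphi(\omega^\top x+b)$ form a VC-subgraph class, because $\varphi$ is monotone.
Both classes therefore have $L^1(Q)$ covering numbers at most $(C/\varepsilon)^C$ at radius $\varepsilon\le1$, uniformly over probability measures $Q$ \citep[Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]{Vaart1996}.
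Covering the box, the sigmoid and the outer weight of each unit separately gives
\begin{equation}
\label{eq:entropy}
\sup_Q\log N\big(n^{-3},\calF_k,L^1(Q)\big)\le Ck\log n .
\end{equation}
For large $n$ we have $R_n\le n$, and every ensemble of cost at most $R_n$ represents a function in $\calF_{\lfloor R_n\rfloor}$.

\begin{lemma}[Comparison of norms]
\label{lem:norms}
With probability tending to one, every ensemble of cost at most $R_n$ satisfies
\[
\|f-f_0\|^2\le C\|f-f_0\|_n^2+CR_n(\log n)^2/n .
\]
\end{lemma}

\begin{proof}
Let $P_n$ be the empirical measure of the design.
We use the following case of \citet[Theorem 3]{Haussler1992}.
For a suitably measurable class $\mathcal G$ of $[0,1]$-valued functions and $v>0$, the probability that $Pg>3P_ng+v$ for some $g\in\mathcal G$ is at most $4\sup_QN(v/16,\mathcal G,L^1(Q))e^{-nv/64}$.
Our classes are jointly measurable in $x$ and a finite-dimensional parameter, which suffices.
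If $\mathcal G$ is the image of $\calF_k$ under a pointwise map into $[0,1]$ with Lipschitz constant $O(1)$, then \eqref{eq:entropy} gives
\begin{equation}
\label{eq:ratio}
Pg\le3P_ng+Ck(\log n)/n\quad\text{for all }g\in\mathcal G,
\end{equation}
except with probability $1/n$.
We will use this for $O(\log n)$ classes.

Put $e=f-f_0$ and $t_0=1+8(J+1)\lambda$, so that $\|f_0\|_\infty\le t_0/8$.
Applying \eqref{eq:ratio} to $\min\{e^2/t_0^2,1\}$ gives
\[
P\min\{e^2,t_0^2\}\le3\|e\|_n^2+CR_n(\log n)/n .
\]
Since $\|e\|_\infty\le Cn$, it remains to consider the $O(\log n)$ levels $t\in\{t_0,2t_0,4t_0,\dots\}$ below $Cn$.
Let $f_t$ be the sum of those units with $|\beta|>t/(8MD)$.
There are at most $\min\{R_n,CR_n/t^2\}$ of them.
Only $MD$ units are active at any point, so $|e-f_t|\le t/4$ everywhere.
Let $\chi:\R\to[0,1]$ be a Lipschitz function that vanishes on $[-1/2,1/2]$ and equals one outside $(-3/4,3/4)$.
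Then
\[
\ind\{|e|>t\}\le\chi(f_t/t)\le\ind\{|e|>t/4\},
\]
and \eqref{eq:ratio} gives
\[
P(|e|>t)\le3P_n(|e|>t/4)+\frac{CR_n\log n}{nt^2}.
\]
If $f_t$ has no units, the left side is zero and this bound is trivial.
To finish, multiply by $t^2$ and sum over the levels, using
\[
e^2\le\min\{e^2,t_0^2\}+\sum_t4t^2\,\ind\{|e|>t\}
\qquad\text{and}\qquad
\sum_tt^2\,\ind\{|e|>t/4\}\le Ce^2 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the design.
By \eqref{eq:entropy}, there is a net of at most $\exp(CR_n\log n)$ functions that approximates each member of $\calF_{\lfloor R_n\rfloor}$ to within $n^{-2}$ at every design point.
By a Gaussian union bound, with probability tending to one, all $f'$ in the net satisfy
\[
\Big|\sum_i\xi_i(f'-f_0)(x_i)\Big|\le C\sqrt{nR_n\log n}\,\|f'-f_0\|_n .
\]
Also $\sum_i|\xi_i|\le2n$ with probability tending to one.
Write $\RSS(f)=\sum_i(y_i-f(x_i))^2$.
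Expanding the square, we obtain for all $f\in\calF_{\lfloor R_n\rfloor}$
\begin{equation}
\label{eq:rss}
\RSS(f)-\RSS(f_0)\ge\frac n2\|f-f_0\|_n^2-CR_n\log n .
\end{equation}

Let $V_n=n^{-1}\sum_i\xi_i^2$.
Maximizing over $\sigma$ gives
\[
\log\Lambda_n(f,\sigma)\le\frac n2(V_n-1-\log V_n)-\frac n2\log\frac{\RSS(f)}{\RSS(f_0)} .
\]
The first term is bounded in probability, and $\RSS(f_0)\le2n\sigma_0^2$ with probability tending to one.
Moreover $R_n(\log n)/n\to0$.
By \eqref{eq:rss}, there is therefore a constant $C_3$ such that, with probability tending to one, $\Lambda_n(f,\sigma)\le\exp(-R_n\log n)$ whenever $\cost(\calE)\le R_n$ and $\|f-f_0\|_n^2>C_3R_n(\log n)/n$.

By Lemma~\ref{lem:cost}, the posterior concentrates on ensembles with $\cost(\calE)\le R_n$ and $\|f-f_0\|_n^2\le C_3R_n(\log n)/n$.
For these ensembles, Lemma~\ref{lem:norms} gives $\|f-f_0\|^2\le C\epsilon_n^2(\log n)^3$.
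\end{proof}

\subsection{Ensembles of small cost cannot follow a curved edge}
\label{sec:proof_obstruction}

\begin{definition}[Curved edge]
\label{def:edge}
Let $0<c_0\le1$ and $1<\gamma\le2$.
We say that $f_0$ has a \emph{$(\gamma,c_0)$-curved edge at scale $\delta$} if $f_0=g_0+g_1\ind\{u<0\}$ on some open axis-parallel cube $U\subset(0,1)^p$, where $g_0$ is $c_0^{-1}$-Lipschitz, $|g_1|\ge c_0$, $u\in C^2(U)$, and the following hold.
\begin{itemize}
\item[(E1)] $c_0\le\partial_ju\le c_0^{-1}$ on $U$ for every $j$.
\item[(E2)] If $v$ is a unit vector and $|v^\top x|\le c_0$ for some $x\in U$, then there are $i\ne j$ such that $|v_i\partial_ju-v_j\partial_iu|\ge c_0$ throughout $U$.
\item[(E3)] $U$ contains at least $c_0\delta^{-(p-1)}$ disjoint open axis-parallel cubes of side $\delta$, centred at zeros of $u$, on which $v^\top(\nabla^2u)v\ge c_0\delta^{\gamma-2}|v|^2$ for all $v\perp\nabla u$. We call these cubes \emph{patches}.
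\end{itemize}
\end{definition}

Condition (E1) says that the edge is oblique to all the axes, (E2) that it is transversal to hyperplanes passing near the origin, and (E3) that it bends.

\begin{lemma}
\label{lem:obstruction}
Assume (P3), and fix $M$, $D$, $\theta$, $\gamma$, $c_0$ and an integer $r\ge1$.
There is a constant $c_1>0$ with the following property.
Suppose that $f_0$ has a $(\gamma,c_0)$-curved edge at scale $\delta\le c_1$, that $L\ge2r$, and that
\[
\cost(\calE)\le c_1\min\{\delta^{-s},L^r\}.
\]
Then $\vol\{|f-f_0|\ge c_1\}\ge c_1\delta^\gamma/L$.
\end{lemma}

\begin{proof}
Let $A\ge4$ be a constant to be chosen, and put
\[
h=\delta^\gamma/A^2,\qquad w=h/L .
\]
Then $rw\le h/2$ and $Ah\le\delta/4$.
Until Step 4, the constants $c$ and $C$ may depend on $r$ and $c_0$, but not on $A$, $L$ or the ensemble.

\textbf{(1) A difference that detects the jump.}
Let $\Delta_jg(x)=g(x+we_j)-g(x)$ and $T=\Delta_1^r\cdots\Delta_p^r$.
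The value $Tg(x)$ is a combination of the values of $g$ on the grid $\Gamma(x)=x+w\{0,\dots,r\}^p$.
The absolute values of its coefficients sum to $2^{rp}$.

Shrink each patch about its centre by the factors $1/2$ and $1/4$, and let $W'$ and $W''$ be the respective unions.
Define
\[
G=\{x\in W'':-c_0w<u(x)<0\},\qquad N=\{x\in U:|u(x)|\le(c_0+pr/c_0)w\}.
\]
By (E1), each patch contains a part of $G$ of volume at least $cw\delta^{p-1}$.
Also, $N$ meets each axis-parallel line in a set of length at most $Cw$.
Hence
\begin{equation}
\label{eq:layers}
\vol(G)\ge cw,\qquad\vol(N)\le Cw .
\end{equation}
For $x\in G$ we have $\Gamma(x)\subset W'\cap N$.
By (E1), $x$ is the only point of $\Gamma(x)$ at which $u<0$.
Thus $Tf_0(x)=Tg_0(x)\pm g_1(x)$, where $|Tg_0(x)|\le Cw$.
If $c_1$ is small, so that $w$ is small, then
\begin{equation}
\label{eq:detect}
|Tf_0(x)|\ge c_0/2\quad\text{for all }x\in G .
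\end{equation}

\textbf{(2) The difference nearly annihilates a unit outside an exceptional set.}
Consider one unit, with box $B$, and write $t(x)=\omega^\top x+b$.
Say that $x$ is \emph{$a$-close in coordinate $j$} if $x_j$ is within $a$ of an endpoint of the $j$-th side of $B$.
The exceptional set of the unit is
\[
Z=\big\{x\in B\cap W'\cap N:\ \text{for every $j$, $x$ is $h$-close in coordinate $j$ or }1+|t(x)|\le h|\omega_j|\big\}.
\]
We claim that
\begin{equation}
\label{eq:annihilate}
\big|T\big(\ind_B\,\varphi(t)\big)(x)\big|\le CL^{-r}\quad\text{whenever $x\in G$ and $\Gamma(x)\cap Z=\emptyset$.}
\end{equation}
The left side is zero if $\Gamma(x)$ misses $B$, so suppose that it meets $B$.
Call a coordinate $j$ \emph{free} if $[x_j,x_j+rw]$ contains no endpoint of the $j$-th side of $B$.
Each $x'\in\Gamma(x)\cap B$ lies outside $Z$.
It therefore has a coordinate $j'$ in which it is not $h$-close and for which $1+|t(x')|>h|\omega_{j'}|$.
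Such a coordinate is free, because $rw\le h$.
Let $j$ minimize $|\omega_j|$ over the free coordinates.
Then
\[
1+|t(x')|>h|\omega_j|\quad\text{for all }x'\in\Gamma(x)\cap B .
\]
Since $j$ is free, each row of $\Gamma(x)$ in direction $j$ lies wholly inside or wholly outside $B$.
Along the segment spanned by a row inside $B$, the function $t$ varies by at most $rw|\omega_j|\le h|\omega_j|/2$.
So $1+|t|\ge h|\omega_j|/2$ on that segment.
By (P3), the $r$-th difference of $\varphi(t)$ along the row is at most
\[
C(w|\omega_j|)^r\sup(1+|t|)^{-r}\le C(2/L)^r .
\]
Applying the remaining differences proves \eqref{eq:annihilate}.

\textbf{(3) The exceptional sets are small.}
We show that
\begin{equation}
\label{eq:exceptional}
\sum_{\text{units}}\vol(Z)\le Cw\big(A^{-1}+\delta^s\cost(\calE)\big).
\end{equation}
For $i\ne j$, an \emph{$(i,j)$-curve} is obtained by fixing the value of $u$ and all coordinates other than $x_i$ and $x_j$.
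By (E1), the part of such a curve in $U$, or in a patch, is the graph $x_j=\psi(x_i)$ of a function on an interval.
Implicit differentiation gives
\[
\psi'=-\frac{\partial_iu}{\partial_ju},\qquad
\psi''=-\frac{v^\top(\nabla^2u)v}{\partial_ju},\qquad\text{where }v=e_i+\psi'e_j\perp\nabla u .
\]
We measure length along a curve by the coordinate $x_i$.
Replacing $x_j$ by $u$ is a change of variables with Jacobian between $c_0$ and $c_0^{-1}$.
So an inequality between lengths on every $(i,j)$-curve integrates to the same inequality between volumes, up to a constant factor.
A curve that meets $N$ lies in $N$.

\emph{(a) Points far from the faces in two coordinates.}
Let $Z_{ij}$ consist of the points of $Z$ that are $\delta$-close in neither coordinate $i$ nor coordinate $j$.
At such a point $1+|t|\le h|\omega_j|$, so in particular $\omega_j\ne0$.
Consider an $(i,j)$-curve in one patch, and suppose that it meets $Z_{ij}$.
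Along it, $|t''|=|\omega_j\psi''|\ge c|\omega_j|\delta^{\gamma-2}$ by (E3).
A $C^2$ function on an interval with $|t''|\ge\mu$ satisfies $|t|\le a$ on a set of length at most $C\sqrt{a/\mu}$.
The length of $Z_{ij}$ on the curve is therefore at most
\[
C\sqrt{h\delta^{2-\gamma}}=C\delta/A .
\]
The curve has bounded slope.
It passes through a point of $B$ that is at least $\delta/4$ from the boundary of the patch and more than $\delta$ from the ends of sides $i$ and $j$ of $B$.
So it has length at least $c\delta$ in the intersection of $B$ with the patch.
Integrating over curves and summing over patches gives
\[
\vol(Z_{ij})\le CA^{-1}\vol(B\cap N).
\]

\emph{(b) Units with small offsets.}
Call the offset \emph{small} if $|b|\le c_0/(2h)$.
For such a unit, let $Z_0$ consist of the points of $Z$ that are not $Ah$-close in any coordinate.
At a point $x\in Z_0$ we have $1+|t(x)|\le h|\omega|$.
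Hence $|\omega|\ge1/h$ and, since $h\le c_0/2$ for small $c_1$,
\[
|\omega^\top x|\le|t(x)|+|b|\le(h+c_0/2)|\omega|\le c_0|\omega| .
\]
So if $Z_0$ is nonempty, (E2) supplies a pair $(i,j)$ such that along every $(i,j)$-curve in $U$,
\[
|t'|=\frac{|\omega_i\partial_ju-\omega_j\partial_iu|}{\partial_ju}\ge c_0^2|\omega| .
\]
The length of $Z_0$ on such a curve is at most $Ch$.
A curve that meets $Z_0$ has length at least $cAh$ in $B\cap U$, by the argument in (a) and the inequality $Ah\le\delta/4$.
Therefore
\[
\vol(Z_0)\le CA^{-1}\vol(B\cap N).
\]

Each point lies in the boxes of exactly $MD$ units, so $\sum_{\text{units}}\vol(B\cap N)=MD\vol(N)\le Cw$.
The sets in (a) and (b) thus contribute at most $Cw/A$ to \eqref{eq:exceptional}.

\emph{(c) The remaining points.}
A point of $Z$ that lies in none of the $Z_{ij}$ is $\delta$-close in at least $p-1$ coordinates.
Once those coordinates are fixed, membership in $N$ confines the last one to a set of length $Cw$.
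These points therefore have volume at most $Cw\delta^{p-1}$ for each unit.
A unit whose offset is not small costs at least $(c_0/(2h))^\theta$, so there are at most $C\delta^{\gamma\theta}\cost(\calE)$ such units.
Their remaining points have total volume at most
\[
Cw\,\delta^{p-1+\gamma\theta}\cost(\calE).
\]
For a unit with a small offset, a remaining point also lies outside $Z_0$.
It is then $Ah$-close in one coordinate and $\delta$-close in at least $p-2$ others.
Such points have volume at most $Cw\,Ah\,\delta^{p-2}$, and $Ah\le\delta^\gamma$.
There are at most $\cost(\calE)$ units, so their total volume is at most
\[
Cw\,\delta^{p-2+\gamma}\cost(\calE).
\]
Since $s=\min\{p-1+\gamma\theta,\ p-2+\gamma\}$, this proves \eqref{eq:exceptional}.

\textbf{(4) Conclusion.}
The points $x$ for which $\Gamma(x)$ meets some exceptional set have volume at most $(r+1)^p\sum\vol(Z)$.
By \eqref{eq:layers} and \eqref{eq:exceptional}, we can choose $A$ large and then $c_1$ small so that this is at most $\vol(G)/2$.

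Let $x$ be any other point of $G$.
At most $MD(r+1)^p$ units have boxes that meet $\Gamma(x)$, and each has $|\beta|\le\cost(\calE)\le c_1L^r$.
By \eqref{eq:annihilate}, $|Tf(x)|\le Cc_1\le c_0/4$ for small $c_1$.
With \eqref{eq:detect}, this shows that $|f-f_0|\ge2^{-rp}c_0/4$ at some point of $\Gamma(x)$.
The set where this inequality holds therefore has volume at least
\[
\frac{\vol(G)}{2(r+1)^p}\ge\frac{c\,\delta^\gamma}{A^2L}.
\]
Decreasing $c_1$ once more completes the proof.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:worst}}

We begin with two observations that both proofs use.

\textbf{From an edge to a posterior lower bound.}
Suppose that $\epsilon_n=n^{-\kappa}$, so that $K_n\asymp n^{s/(\gamma+s)}$.
Put $\delta_n=(R_n\log n)^{-1/s}$, with $R_n$ as in Lemma~\ref{lem:cost}.
Suppose that $f_0\in\calP$, which may depend on $n$, has a $(\gamma,c_0)$-curved edge at scale $\delta_n$, with $c_0$ fixed.
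Given $\eta>0$, take $L=n^\eta$ and $r=\lceil2/\eta\rceil$.
For large $n$ we have $R_n\le c_1\min\{\delta_n^{-s},L^r\}$.
By Lemma~\ref{lem:obstruction}, every ensemble of cost at most $R_n$ then satisfies
\begin{equation}
\label{eq:postlower}
\|f-f_0\|^2\ge c_1^3\delta_n^\gamma n^{-\eta}\ge c\,n^{-2\kappa-\eta}(\log n)^{-2\gamma/s}\ge n^{-2\kappa-2\eta}.
\end{equation}
By Lemma~\ref{lem:cost}, which is uniform over $\calP$, these ensembles have posterior probability tending to one.

\textbf{A criterion for (E1) and (E2).}
Let $y\in(0,1)^p$ and $\mu>0$.
If $U$ is a small enough cube about $y$, and $\nabla u$ is uniformly close enough to $\mu y$ on $U$, then (E1) and (E2) hold for small $c_0$.
For (E1) this is immediate.
For (E2), arrange that $c_0+\operatorname{diam}(U)\le|y|/2$.
A unit vector $v$ as in (E2) then has $|v^\top y|\le|y|/2$, and Lagrange's identity gives
\[
\sum_{i<j}(v_iy_j-v_jy_i)^2=|y|^2-(v^\top y)^2\ge\tfrac34|y|^2 .
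\]
So $|v_iy_j-v_jy_i|\ge|y|/p$ for some pair.
If $|\nabla u-\mu y|\le\mu|y|/(4p)$ on $U$, that pair satisfies $|v_i\partial_ju-v_j\partial_iu|\ge\mu|y|/(2p)$ throughout $U$.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The function $f_0$ belongs to $\calP(2,2,1,\lambda)$ for some $\lambda$, and (A2) holds.
With $\gamma=2$, the exponent in \eqref{eq:exponents} is the one in the theorem.
Since $\kappa\le1/(p+1)\le2/(4+p)$, we have $\epsilon_n=n^{-\kappa}$, and Theorem~\ref{thm:upper} gives the upper bound.

Let $y$ be a point of $\{u\le0\}$ farthest from the origin.
Then $u(y)=0$.
The first- and second-order conditions for this maximum give $\nabla u(y)=\mu y$ for some $\mu>0$, and $v^\top\nabla^2u(y)v\ge\mu|v|^2$ for $v\perp y$.
By continuity and the criterion above, there are a cube $U$ about $y$ and a constant $c_0$ for which (E1), (E2) and the conditions on $g_0$ and $g_1$ hold.
We can also arrange that the Hessian bound in (E3), with $\gamma=2$, holds on all of $U$.
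Near $y$, the set $\{u=0\}$ is a graph over the first $p-1$ coordinates.
The points of this graph above a grid of spacing $\delta$ are the centres of at least $c\delta^{-(p-1)}$ disjoint patches.
After decreasing $c_0$, we see that $f_0$ has a $(2,c_0)$-curved edge at every small scale.
The lower bound follows from \eqref{eq:postlower}.

For BART, define the cost as $\sum(1+\beta^2)$ over the leaves.
In one tree, use the partition in Step 1 of Appendix~\ref{sec:proof_approx} with $s=p-1$, and output $f_0(x_Q)$ on each cube.
Let the other trees be single leaves with output zero.
This ensemble has cost at most $CK$ and squared error at most $C(\delta_0^2+\delta)\le CK^{-1/(p-1)}$.
Appendix~\ref{sec:proof_upper} now applies with $\varphi\equiv1$ and $\epsilon_n=n^{-1/(2p)}$, since apart from Lemma~\ref{lem:approx} it uses only that $\varphi$ is bounded, monotone and Lipschitz.
It gives the upper bound.
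It also shows that the posterior concentrates on ensembles with at most $R_n\asymp n^{(p-1)/p}\log n$ leaves.

For the BART lower bound, fix a small $\delta$ and use Step 1 of the proof of Lemma~\ref{lem:obstruction} with $r=1$.
That step is valid for every small $w$.
We have $T\ind_B(x)=0$ unless, for every $j$, the interval $[x_j,x_j+w]$ contains an endpoint of the $j$-th side of $B$.
So $Tf=0$ outside a set of volume $R_n(2w)^p$.
If $w$ is a small multiple of $R_n^{-1/(p-1)}$, this volume is at most $\vol(G)/2$.
As in Step 4, we conclude that
\[
\|f-f_0\|^2\ge cw\ge c\,n^{-1/p}(\log n)^{-1/(p-1)} . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Let $y=(1/2,\dots,1/2)$ and, for small $\delta$, define
\[
u_\delta(x)=\sum_{j=1}^p\Big[x_j-\tfrac12+\delta^\gamma\Big(1-\cos\frac{x_j-1/2}{\delta}\Big)\Big].
\]
Then $\partial_ju_\delta=1+\delta^{\gamma-1}\sin((x_j-1/2)/\delta)$.
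This derivative has $(\gamma-1)$-H\"older constant at most $2$, and it tends to one uniformly as $\delta\to0$.
For small $\delta$, the zero set of $u_\delta$ is therefore a graph with bounded Lipschitz constant, and it meets $O(a^{-(p-1)})$ dyadic cubes of side $a$.
In each of them, replacing $u_\delta$ by its linearization at a zero changes $\{u_\delta<0\}$ by a set of volume $O(a^{p-1+\gamma})$.
So $\{u_\delta<0\}\cap[0,1]^p$ is $(\gamma,\lambda_0)$-regular, with $\lambda_0\ge1$ depending only on $p$ and $\gamma$.

Since $\nabla u_\delta\to2y$ uniformly, (E1) and (E2) hold on a fixed cube $U$ about $y$.
The function $u_\delta$ vanishes at $y+2\pi\delta k$ for each integer vector $k$ whose coordinates sum to zero.
On the cubes of side $\delta$ centred at these points, $\nabla^2u_\delta\succeq\cos(1/2)\,\delta^{\gamma-2}I$.
These cubes are disjoint, and at least $c\delta^{-(p-1)}$ of them lie in $U$.
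Hence $\ind\{u_\delta<0\}$ has a $(\gamma,c_0)$-curved edge at scale $\delta$, with $c_0$ independent of $\delta$.

For $\lambda\ge\lambda_0$ and large $n$, take $f_{0,n}=\ind\{u_{\delta_n}<0\}\in\calP$.
This choice is not circular, because $R_n$ depends on the class but not on its member.
The theorem follows from \eqref{eq:postlower}.
\end{proof}

\end{document}
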